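# Identifiability of Dependent Flows from Link Measurements: The Role of Heavy Tailed Connection Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the joint distribution of origin-destination flows from link loads under a known routing. Earlier identifiability results assume independent flows or a prescribed sparse dependence pattern. Here each flow is a sum of connections, whose sizes are independent of each other and of the connection counts, while the counts are dependent across the whole network.

(i) We prove that link loads determine the full joint distribution of the flows, including the means, when both the count law and the size laws are unknown. The counts must have an exponential moment, and each flow (or flow pair) must be able to be active alone. The sizes must be heavy tailed, and tails asymptotic to $ct^{-\alpha}$ with $\alpha$ a non-integer rational are excluded. For one-way connections the result holds under every routing. For two-way connections it holds on hierarchical networks, and under balanced single-path minimum weight routing on symmetric graphs. Light tails and every excluded exponent admit counter-examples.

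(ii) For one-way connections, binary routing matrices and integer sizes with a common known law, we give a necessary and sufficient condition for identifiability.

(iii) For one-way connections with Pareto type sizes of known irrational index and known tail constants, every mixed moment of the counts can be estimated from $T$ independent observations at rate $T^{-1/2+\epsilon}$.

## 1 Introduction

The operator of a computer network can read the traffic volume on every link, but usually needs the volumes exchanged between origins and destinations. A network with $n$ nodes has about $n^2$ such flows and often only $O(n)$ links, so a single reading does not determine them. Network tomography asks whether the *distribution* of the link loads determines the distribution of the flows.

For most purposes the joint distribution is needed. The probability of congestion after a link failure, for instance, depends on how the rerouted flows vary together. Measurements show that they do vary together: a few common temporal patterns account for much of the variability of all flows in a backbone [12]. This is a difficulty for the existing theory, which attributes the covariance of two links to the flows, or flow pairs, that they share. With unrestricted dependence identifiability fails outright, since any random vector in the null space of the routing matrix can be added to the flows without changing the link loads.

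Traffic has a second well documented feature. It consists of connections whose sizes are heavy tailed [6, 15]. The objective of this paper is to show that this feature can take the place of independence between flows.

### 1.1 Literature Review

Vardi [20] proved identifiability for independent Poisson flows. Cao et al. [4] treated independent Gaussian flows with a mean-variance relation. Chen, Cao and Bu [5] obtained nonparametric identifiability up to a shift for independent flows, under a rank condition and conditions on the characteristic functions. Hazelton [11] extended Vardi's result to independent flows supported on the non-negative integers. Lev-Ari, Ephraim and Mark [13] used higher order cumulants to estimate independent Poisson rates. Other approaches bring in additional information, such as a gravity model [21] or deliberate routing changes [19].

The closest work to ours is that of Singhal and Michailidis [17]. They allow a prescribed pattern of dependence, generated by linear latent variables, and derive rank conditions for identifiability up to mean. They verify these conditions for the Independent Connections model (see also [8]), in which a flow may depend on its reverse flow but different flow pairs are independent. For heavy tailed flows they show that identifiability in a Gaussian model implies identifiability in the corresponding stable model. They also ask whether more general dependence can be allowed within a flow pair. Their later paper [18] introduces structural models linking the packet and byte volumes of a flow. We know of no earlier result that identifies a nonparametric dependence structure involving all the flows.

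Three other lines of work are related. Decompounding recovers the summand law from a directly observed random sum [3]. Cramér–Wold theorems ask on which sets a transform must be known in order to determine a distribution [7]. Hidden regular variation describes events caused by a fixed number of large jumps [14], which is the intuition behind Section 6.2.

### 1.2 Problem Formulation and Basic Notation

Consider a directed graph with $L$ links. A routing policy splits each flow, in fixed proportions, over simple paths from its origin to its destination. The routing matrix $A$ records the fraction of each flow that crosses each link, and the link loads are $Y=AX$. The matrix $A$ is known throughout. A prime denotes transposition, $|\cdot|$ is the $\ell^1$ norm, and vector inequalities are entrywise.

**Definition 1** *The distribution of $X$ is identifiable under a model $\mathcal M$ if $A\tilde X\overset d=AX$ implies $\tilde X\overset d=X$ for every $\tilde X$ whose distribution belongs to $\mathcal M$.*

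No shift is permitted in this definition, so the means are included whenever they exist.

To see the basic idea, take three nodes in a line, with
$$Y_1=X_1+X_2,\qquad Y_2=X_2+X_3.$$
Let flow $j$ consist of $N_j$ connections with independent sizes. Let $\gamma$ be the Laplace transform of a size and $P$ the generating function of $(N_1,N_2,N_3)$. Then
$$E\,e^{-sY_1-tY_2}=P\big(\gamma(s),\gamma(s+t),\gamma(t)\big).$$
Thus a function of three variables is observed on a surface. If every connection has size one, the surface is $u_2=u_1u_3$, and the count vectors $(0,1,0)$ and $(1,0,1)$ cannot be distinguished. A similar failure occurs whenever $\gamma$ has an algebraic addition theorem in the sense of Weierstrass.

If the sizes are heavy tailed, however, $\gamma$ is singular at zero. Fix $t>0$ and let $s\downarrow0$. The second and third arguments of $P$ are analytic in $s$, and only the first is singular. We show that, apart from exceptional singularities, an analytic identity in which only one argument is singular must hold for *all* values of that argument. The first argument can then be varied freely, and the reasoning can be repeated for the others.

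### 1.3 Main Contributions

Theorem 1 is the main result. It identifies the joint distribution of all flows when neither the joint law of the counts nor the size laws are known. The assumptions, stated in Section 2, are the following.

- Sizes are independent of each other and of the counts.
- Sizes are heavy tailed, with non-integer rational power tails excluded.
- The counts have an exponential moment, and each class of connections can be active alone.
- The routing satisfies an ordering condition.

The assumptions on the counts hold, for example, for Poisson arrivals whose positive bounded rates are random and dependent in any way. Proposition 2 verifies the routing condition for one-way connections under every routing policy. It also verifies it for two-way connections in the two settings of [17].

Theorem 2 gives an exact criterion for one-way connections with binary routing and integer sizes of a common known law. For bounded counts and $A$ not of full column rank, identifiability holds if and only if the generating function of the sizes is transcendental.

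Theorem 3 shows that the dependence can be estimated as well as identified. For one-way connections with Pareto type sizes of known irrational index and known tail constants, each mixed moment of the counts has an explicit estimator with nearly parametric rate.

Section 2 introduces the model, Section 3 proves the main result, and Section 4 treats routing. Section 5 examines packet counts and stable flows, and Section 6 concerns estimation. Section 7 gives counter-examples and open problems.

## 2 A Dependent Connections Model

Connections belong to classes $j=1,\dots,J$. A connection of class $j$ produces $d_j$ volume measurements, which are mapped to the links by a non-negative $L\times d_j$ matrix $A_j$ of rank $d_j$. Two cases are of particular interest.

1. *One-way connections.* A class is a flow, $d_j=1$, and $A_j=a_j$ is a column of the routing matrix.
2. *Two-way connections.* A class is a flow pair, $d_j=2$, and $A_j$ contains the forward and reverse columns.

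The model is
$$X_j=\sum_{l=1}^{N_j}W_{jl},\qquad Y=AX=\sum_{j=1}^JA_jX_j. \tag{1}$$
The sizes $W_{jl}$ are mutually independent and independent of the count vector $N=(N_1,\dots,N_J)$. Those of class $j$ have an arbitrary law $G_j$ on $\mathbb R_+^{d_j}\setminus\{0\}$. In particular, the forward and reverse volumes of a connection may be dependent in any way.

Write
$$\gamma_j(x)=E\,e^{-x'W_{j1}},\qquad P(u)=E\prod_ju_j^{N_j}.$$
Conditioning on $N$ gives, for $x_j\ge0$,
$$E\exp\Big(-\sum_jx_j'X_j\Big)=P\big(\gamma_1(x_1),\dots,\gamma_J(x_J)\big). \tag{2}$$

Let $\mathcal M$ be the set of all distributions of $X$ of the form (1) with $Ee^{\delta|N|}<\infty$ for some $\delta>0$. For such counts, $P$ is analytic on a polydisc of radius greater than one.

**Definition 2** *A random variable $V\ge0$ has a nonresonant heavy tail if $Ee^{sV}=\infty$ for all $s>0$, and there is no non-integer rational $\alpha>0$ and $c\in(0,\infty)$ such that $\Pr(V>t)\sim ct^{-\alpha}$ as $t\to\infty$.*

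Lognormal laws and Weibull laws with shape parameter below one qualify. So does every regularly varying tail whose index is irrational or an integer.

We use three conditions.

- **(H)** For each $j$ there is $v\in\mathbb R_+^{d_j}$ such that $v'W_{j1}$ has a nonresonant heavy tail.
- **(S)** For each $j$, $\Pr(N_j>0,\ N_i=0\text{ for all }i\ne j)>0$.
- **(R)** The classes can be numbered so that for each $j$ there is $\eta_j\in\mathbb R^L$ with $A_j'\eta_j=0$ and $A_i'\eta_j>0$ for all $i>j$.

The leading example has conditionally independent Poisson counts given a random rate vector $\Lambda>0$. If $\Lambda$ has an exponential moment, so does $N$. Condition (S) holds because $E[\Lambda_je^{-|\Lambda|}]>0$. The law of $\Lambda$ is otherwise unrestricted, and can describe diurnal cycles, node activity levels or hidden regimes.

When (R) holds we use its numbering and define the open convex cones
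$$\Omega_j=\{\theta\in\mathbb R^L:A_i'\theta>0\text{ for all }i\ge j\},\qquad \Omega_{J+1}=\mathbb R^L.$$
Each contains $(0,\infty)^L$, and $\eta_j\in\Omega_{j+1}$.

## 3 Identifiability Results for the General Model

We first show that a nonresonant heavy tail produces a singularity that satisfies no analytic equation (Lemma 1). We then show that such a singularity frees one argument of an analytic identity (Lemma 2). The main result follows by applying this to one class at a time.

### 3.1 Laplace Transforms of Heavy Tailed Laws

**Definition 3** *A continuous function $f$ on $[0,\epsilon)$ is algebroid if $F(f(\tau),\tau)=0$ for all small $\tau\ge0$, for some $F\not\equiv0$ that is real analytic near $(f(0),0)$.*

We need the following Tauberian theorem of Bingham and Doney [1]; see also [2, Theorem 8.1.6]. Let $V\ge0$, let $n\ge0$ be an integer with $EV^n<\infty$, and let $n<\alpha<n+1$ and $c\ne0$. Then
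$$Ee^{-\tau V}-\sum_{k=0}^n\frac{EV^k}{k!}(-\tau)^k\sim c\tau^\alpha\ \ (\tau\downarrow0)
\quad\Longrightarrow\quad
\Pr(V>t)\sim\frac{-c\,t^{-\alpha}}{\Gamma(1-\alpha)}. \tag{3}$$

**Lemma 1** *If $V$ has a nonresonant heavy tail, then $f(\tau)=Ee^{-\tau V}$ is not algebroid.*

*Proof.* Suppose $F(f(\tau),\tau)=0$ with $F\not\equiv0$. After dividing by a power of $\tau$, we may assume $F(u,0)\not\equiv0$. By the Weierstrass preparation theorem and the Newton–Puiseux theorem [9], the zeros of $F$ near $(1,0)$ with $\tau>0$ lie on the graphs of finitely many convergent power series in $\tau^{1/q}$, for some integer $q\ge1$. Distinct series take distinct values for small $\tau>0$. By continuity, $f$ coincides with one of them:
$$f(\tau)=\sum_{k\ge0}c_k\tau^{k/q}.$$
This series can be differentiated term by term for small $\tau>0$. Monotone convergence gives $EV^n=(-1)^nf^{(n)}(0+)$.

If only integer powers occur, then $EV^n/n!=|c_{nq}|$ grows at most geometrically. Hence $V$ has an exponential moment, a contradiction.

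Otherwise let $\alpha$ be the smallest non-integer exponent that occurs, and put $n=\lfloor\alpha\rfloor$. Then $EV^n<\infty$ and the hypothesis of (3) holds. Since $\alpha$ is rational, the conclusion of (3) contradicts Definition 2. $\square$

**Lemma 2** *Let $A_0$ be a non-negative $L\times d$ matrix of rank $d$. Let $\Omega\subset\mathbb R^L$ be open and convex, and let $\eta\in\Omega$ satisfy $A_0'\eta=0$. Let $f:\mathbb R_+^d\to\mathbb R$ be continuous, and suppose that $\tau\mapsto f(\tau v)$ is not algebroid for some $v\ge0$. Let $D$ be real analytic on $I\times\Omega$, where $I$ is an open interval containing $f(0)$. If*
$$D\big(f(A_0'\theta),\theta\big)=0$$
*for all $\theta$ near $\eta$ with $A_0'\theta>0$, then $D\equiv0$.*

*Proof.* Choose $\zeta$ with $A_0'\zeta=v$. Fix $\xi\in(0,\infty)^L$, so that $A_0'\xi>0$. The function
$$F(u,\tau,s)=D(u,\eta+\tau\zeta+s\xi)$$
is analytic near $(f(0),0,0)$.

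Suppose $F\not\equiv0$. Then $F=s^mF_1$ for some $m\ge0$ and an analytic $F_1$ with $F_1(u,\tau,0)\not\equiv0$. For small $\tau\ge0$ and $s>0$, the hypothesis gives
$$F_1\big(f(\tau v+sA_0'\xi),\tau,s\big)=0.$$
Letting $s\downarrow0$ shows that $f(\tau v)$ is algebroid, a contradiction. Hence $F\equiv0$. In particular, $D(u,\eta+s\xi)=0$ for $(u,s)$ near $(f(0),0)$.

Write the Taylor series of $D$ at $(f(0),\eta)$ as $\sum_{k,m}(u-f(0))^kD_{km}(\theta-\eta)$, with $D_{km}$ a homogeneous polynomial of degree $m$. We have shown that $D_{km}(\xi)=0$ for every $\xi>0$. Thus all $D_{km}$ vanish, and $D\equiv0$ because $I\times\Omega$ is connected. $\square$

### 3.2 Identifiability with Unknown Size Distributions

**Theorem 1** *Assume (R). Let $X$ be given by (1), where $N$ has an exponential moment and (H) and (S) hold. Then the distribution of $X$ is identifiable under $\mathcal M$.*

Conditions (H) and (S) concern only the true distribution. The competing distribution may be any member of $\mathcal M$.

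*Proof.* Let $\tilde X$ have a distribution in $\mathcal M$, with $A\tilde X\overset d=AX$. Quantities belonging to $\tilde X$ carry a tilde. Put $U_j=\sum_{i\ge j}A_iX_i$ and $U_{J+1}=0$. We prove by induction on $j$ that
$$(X_1,\dots,X_{j-1},U_j)\overset d=(\tilde X_1,\dots,\tilde X_{j-1},\tilde U_j). \tag{4}$$
For $j=1$ this is the hypothesis, and for $j=J+1$ it is the conclusion. Assume (4) for some $j\le J$. Choose $\rho>1$ such that $P$ and $\tilde P$ converge on the open polydisc of radius $\rho$.

*Step 1: $\tilde\gamma_j$ is an analytic function of $\gamma_j$.* As in [20, 11], we look at an event on which other flows are idle. By (R),
$$\eta_j'U_j=\sum_{i>j}(A_i'\eta_j)'X_i$$
vanishes exactly when $N_i=0$ for all $i>j$. On that event $U_j=A_jX_j$, which determines $X_j$. The same statements hold for $\tilde X$. Define
$$p(u)=E\big[u^{N_j};\,N_i=0\text{ for all }i>j\big],$$
and define $\tilde p$ likewise. Then (4) gives
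$$p(\gamma_j(x))=\tilde p(\tilde\gamma_j(x)),\qquad x\ge0. \tag{5}$$

By (S), $p$ is not constant. Since $\gamma_j$ has range $(0,1]$, equation (5) shows that $\tilde p$ is not constant either. Both series have non-negative coefficients, so both have positive derivative on $(0,\rho)$. Setting $x=0$ gives $p(1)=\tilde p(1)$. Letting all coordinates of $x$ tend to infinity gives $p(0)=\tilde p(0)$.

Therefore $\chi=\tilde p^{-1}\circ p$ is a real analytic map from some interval $I=(0,1+\epsilon)\subset(0,\rho)$ into $(0,\rho)$, and
$$\tilde\gamma_j=\chi\circ\gamma_j. \tag{6}$$

*Step 2: the $j$-th argument can be varied freely.* Fix $x_1,\dots,x_{j-1}\ge0$. For $u\in I$ and $\theta\in\Omega_{j+1}$ define
$$\begin{aligned}
D(u,\theta)={}&P\big(\gamma_1(x_1),\dots,\gamma_{j-1}(x_{j-1}),\,u,\,\gamma_{j+1}(A_{j+1}'\theta),\dots,\gamma_J(A_J'\theta)\big)\\
&-\tilde P\big(\tilde\gamma_1(x_1),\dots,\tilde\gamma_{j-1}(x_{j-1}),\,\chi(u),\,\tilde\gamma_{j+1}(A_{j+1}'\theta),\dots,\tilde\gamma_J(A_J'\theta)\big).
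\end{aligned}$$
The transforms $\gamma_i$ and $\tilde\gamma_i$ are real analytic on the open orthant and take values in $(0,1]$. Hence $D$ is real analytic on $I\times\Omega_{j+1}$.

For $\theta\in\Omega_j$, the induction hypothesis shows that $E\exp(-\sum_{i<j}x_i'X_i-\theta'U_j)$ is the same in the two models. By (2) and (6), this says
$$D\big(\gamma_j(A_j'\theta),\theta\big)=0,\qquad\theta\in\Omega_j.$$
Every $\theta$ near $\eta_j$ with $A_j'\theta>0$ lies in $\Omega_j$. By (H) and Lemma 1, we may apply Lemma 2 with $A_0=A_j$, $f=\gamma_j$, $\eta=\eta_j$ and $\Omega=\Omega_{j+1}$. It follows that $D\equiv0$.

Finally, take $u=\gamma_j(x_j)$ for arbitrary $x_j\ge0$, and take $\theta>0$. By (2) and (6), the identity $D(u,\theta)=0$ says that
$$E\exp\Big(-\sum_{i\le j}x_i'X_i-\theta'U_{j+1}\Big)$$
is the same in the two models. Uniqueness of Laplace transforms gives (4) for $j+1$. $\square$

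*Remark:* The theorem identifies the distribution of the flows. It does not assert that their representation in terms of $N$ and the $G_j$ is unique.

### 3.3 Known Size Distributions and Noisy Measurements

Events with idle flows were used only to relate $\tilde G_j$ to $G_j$. When the size laws are known, for example from measurements at a single router, condition (S) can be dropped. One can then also allow unknown light tailed noise or background traffic, which may depend on the counts.

**Proposition 1** *Assume (R), and let the $G_j$ be known and satisfy (H). Let $Y=AX+Z$, where $(N,Z)$ is independent of the sizes and $Ee^{\delta(|N|+|Z|)}<\infty$ for some $\delta>0$. Within this class, the distribution of $Y$ determines the joint distribution of $(N,Z)$.*

*Proof.* Take two models with the same law of $Y$, and let $D(u,\theta)$ be the difference of their functions $E[e^{-\theta'Z}\prod_ju_j^{N_j}]$. It is analytic on $I^J\times B$ for an open interval $I$ around $1$ and an open ball $B$ around $0$. Shrink $B$ so that $\gamma_i(A_i'\theta)\in I$ whenever $\theta\in B$ and $A_i'\theta\ge0$. We claim that
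$$D\big(u_1,\dots,u_{j-1},\gamma_j(A_j'\theta),\dots,\gamma_J(A_J'\theta),\theta\big)=0$$
for all $u_1,\dots,u_{j-1}\in I$ and $\theta\in B\cap\Omega_j$.

For $j=1$, this is the equality of $Ee^{-\theta'Y}$ in the two models. To pass from $j$ to $j+1$, fix $u_1,\dots,u_{j-1}$ and apply Lemma 2 with $\Omega=B\cap\Omega_{j+1}$ and $\eta$ a small positive multiple of $\eta_j$. The case $j=J+1$ gives $D\equiv0$. Thus the two moment generating functions of $(N,Z)$ agree near the origin. $\square$

## 4 Conditions on Network Routing

We use the terminology of [17]. A graph with positive link weights is *symmetric* if every link has a reverse link of the same weight. Single-path routing is *balanced* if opposite flows use reversed paths. In a *hierarchical* network, flows join terminal nodes and the intermediate nodes of every path are non-terminal.

**Proposition 2** *Condition (R) holds in each of the following cases.*

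1. *Connections are one-way, and the columns of $A$ are non-zero and pairwise non-proportional. When all links are observed, this covers every routing policy on every directed graph.*
2. *Connections are two-way, all links are observed, and the routing is balanced single-path minimum weight routing on a symmetric graph.*
3. *Connections are two-way, all links are observed, and the network is hierarchical, with any routing policy.*

*Proof.* For the first case, put $b_j=a_j/|a_j|$. These vectors are distinct. Number them by non-increasing Euclidean norm and set $\eta_j=\|b_j\|_2^2\mathbf 1-b_j$. Since $\mathbf 1'b_i=1$,
$$2\eta_j'b_i=\|b_j\|_2^2-\|b_i\|_2^2+\|b_j-b_i\|_2^2.$$
This is zero for $i=j$ and positive for $i>j$.

Under any routing policy, the column of the flow from $s$ to $t$ has net outflow $1$ at $s$, $-1$ at $t$ and $0$ elsewhere. The columns are non-negative, so those of different flows cannot be proportional. This also shows that $A_j$ has rank two in the two-way cases.

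For the second case, number the flow pairs by non-decreasing path weight. Let $\eta_j$ be the indicator of the links used by neither flow of pair $j$. Suppose a path of another pair $i$ avoids all these links. Being simple, it is then a proper subpath of one of the two paths of pair $j$. It therefore has smaller weight, so $i<j$.

For the third case, let $\eta_j$ be the indicator of the links incident to a terminal that is not an endpoint of pair $j$. Pair $j$ uses none of these links. Every path of any other pair begins or ends with one. $\square$

The first case includes multipath routing and directed acyclic graphs. It also includes the directed ring of [17, Section 7.2], for which the second order rank condition fails.

*Remark (several modalities):* If each connection has $K$ types of measurement, such as packets and bytes, replace $A_j$ by $I_K\otimes A_j$. Condition (R) persists, with $\eta_j$ repeated $K$ times.

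*Remark (temporal dependence):* For finitely many time intervals, take the classes to be the pairs $(j,t)$, ordered first by $t$ and then by $j$. Condition (R) holds with $\eta_j$ in block $t$ and $\mathbf 1$ in the other blocks. Theorem 1 then identifies the joint law of the flows over space and time. This requires that each connection belong to one interval, and that the stacked counts have an exponential moment and satisfy (S). Poisson arrivals driven by any positive bounded rate process meet the requirements on the counts.

## 5 Special Cases

### 5.1 Packet Counts

In this subsection connections are one-way, and $A$ is binary with distinct non-zero columns. Thus (R) holds. Sizes are positive integers with generating functions $g_j(z)=Ez^{W_{j1}}$.

Let $\mathcal C$ be one of three classes of real power series in finitely many variables: the polynomials, the series with exponentially decaying coefficients, or the series with absolutely summable coefficients. Each class is closed under sums and products. A count law is *of type $\mathcal C$* if $P\in\mathcal C$. The three types are bounded counts, counts with an exponential moment, and unrestricted counts.

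**Definition 4** *A generating function $g$ is $\mathcal C$-algebraic if $\sum_{k=0}^nz^kH_k(g(z))=0$ on $[0,1]$ for some univariate $H_0,\dots,H_n\in\mathcal C$ that are not all zero.*

When $\mathcal C$ consists of the polynomials, this says that $g$ is an algebraic function.

**Theorem 2** *In the setting of this subsection, the following hold.*

1. *If the $g_j$ are known and none is $\mathcal C$-algebraic, then distinct count laws of type $\mathcal C$ give distinct distributions of $Y$.*
2. *Suppose that the columns $a_j$ for which $g_j$ is $\mathcal C$-algebraic are linearly dependent. Then two count laws of type $\mathcal C$, both satisfying (S), give the same distribution of $Y$ and different distributions of $X$.*
3. *If $N$ is bounded, (S) holds and every $g_j$ is transcendental, then the distribution of $X$ is identifiable among all models with bounded counts and arbitrary positive integer sizes.*

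*Proof of parts 1 and 3.* We again prove (4) by induction. Assume it for $j$. Fix a value $x$ of $X_{<j}=(X_1,\dots,X_{j-1})$ and a vector $r\in\mathbb Z^L$. For $k\in\mathbb Z$ put
$$H_k(u)=E\big[u^{N_j};\,X_{<j}=x,\ U_{j+1}=r+ka_j\big].$$
Each $H_k$ belongs to $\mathcal C$. On each of these events $\eta_j'U_{j+1}=\eta_j'r$, which bounds $X_i$ for every $i>j$. Hence only finitely many $H_k$ are non-zero. Since $U_j=U_{j+1}+a_jX_j$, we have for $0<z\le1$
$$\sum_{n\in\mathbb Z}z^n\Pr(X_{<j}=x,\ U_j=r+na_j)=\sum_kz^kH_k(g_j(z)).$$
The left side is the same in the two models. Therefore
$$\sum_kz^k\big[H_k(g_j(z))-\tilde H_k(\tilde g_j(z))\big]=0. \tag{7}$$

In part 1 we have $\tilde g_j=g_j$. Multiply (7) by a power of $z$ to remove negative exponents. Since $g_j$ is not $\mathcal C$-algebraic, every bracket vanishes.

In part 3, the argument leading to (5) gives $p(g_j)=\tilde p(\tilde g_j)$ with non-constant polynomials $p$ and $\tilde p$. Thus the field $\mathbb R(g_j,\tilde g_j)$, a subfield of the formal Laurent series in $z$, is algebraic over $\mathbb R(g_j)$. The brackets in (7) lie in this field. If one of them were non-zero, $z$ would be algebraic over $\mathbb R(g_j)$, contrary to the transcendence of $g_j$.

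In both cases the bracket with $k=0$ vanishes. This says that $E[z^{X_j};X_{<j}=x,\,U_{j+1}=r]$ is the same in the two models, which proves (4) for $j+1$. For part 1 it remains to note that the law of $X$ determines $P$, because $(g_1(z_1),\dots,g_J(z_J))$ ranges over $[0,1]^J$.

*Proof of part 2.* Choose a non-zero $b\in\mathbb Z^J$ with $Ab=0$, supported on flows with $\mathcal C$-algebraic $g_j$. In this proof $j$ ranges over the support of $b$. Choose a non-zero
$$F_j(w,u)=\sum_{k=0}^{n_j}w^kH_{jk}(u),\qquad H_{jk}\in\mathcal C,$$
of least degree $n_j$ such that $F_j(w,g_j(w))=0$. Since $g_j$ is not constant, $n_j\ge1$. No complex constant $c$ satisfies $F_j(c,\cdot)\equiv0$. Otherwise, dividing $F_j$ by the minimal polynomial of $c$ over $\mathbb R$ would lower its degree.

Let $\rho_{j1}(u),\dots,\rho_{jn_j}(u)$ be the roots of $F_j(\cdot,u)$. Define
$$Q(u)=\prod_jH_{jn_j}(u_j)^{\nu}\ \prod_{(i_j)}\Big(\prod_{j:\,b_j>0}\rho_{ji_j}(u_j)^{b_j}-\prod_{j:\,b_j<0}\rho_{ji_j}(u_j)^{-b_j}\Big),$$
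where $(i_j)$ runs over all choices of one root for each $j$. The second product is symmetric in the roots of each $F_j$. Hence, for a large integer $\nu$, $Q$ is a polynomial with integer coefficients in the $H_{jk}(u_j)$. In particular $Q\in\mathcal C$.

On suitable subintervals of $(0,1)$ the roots are analytic functions, and by the above none is constant. The variables $u_j$ are separate, so no factor of $Q$ vanishes identically there. Thus $Q\not\equiv0$.

Now let $z\in(0,1)^L$, write $z^{a}=\prod_ez_e^{a_e}$, and put $u_j=g_j(z^{a_j})$. Then $z^{a_j}$ is a root of $F_j(\cdot,u_j)$, and $\prod_j(z^{a_j})^{b_j}=z^{Ab}=1$. So one factor of $Q$ vanishes whenever the leading coefficients $H_{jn_j}(u_j)$ are non-zero. This is the case for a dense set of $z$. By continuity,
$$Q\big((g_j(z^{a_j}))_j\big)=0\quad\text{on }[0,1]^L. \tag{8}$$

In particular $Q(\mathbf 1)=0$. The positive and negative parts of the coefficient array of $Q$ therefore have the same non-zero mass. After normalization they are two different count laws of type $\mathcal C$, and by (8) they give the same law of $Y$. Mixing each in equal proportions with a fixed bounded law satisfying (S) ensures (S). The resulting laws of $X$ differ, since the law of $X$ determines $P$. $\square$

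**Corollary.** *Suppose that $\operatorname{rank}A<J$ and that all flows have the same known size generating function $g$. Then the count laws of type $\mathcal C$ are all identifiable within that type if and only if $g$ is not $\mathcal C$-algebraic.*

The criterion does not depend on the network. For bounded counts it fails for bounded and for geometric sizes. It holds for every Zipf law $\Pr(W=k)\propto k^{-s}$ with $s>1$, including those excluded by (H). Indeed, $g$ is then a multiple of the polylogarithm $\mathrm{Li}_s$, whose continuation grows like $(\log|z|)^s$ as $z\to-\infty$. An algebraic function is asymptotic to a multiple of a power of $|z|$.

### 5.2 Stable Flows with Dependent Scales

The method also applies to the symmetric $\alpha$-stable (S-$\alpha$-S) laws considered in [17]. Let $X_j=\sigma_jS_j$, where the $S_j$ are independent with characteristic function $e^{-|t|^\alpha}$ and $\alpha\in(0,2]$ is known. The scale vector $\sigma\ge0$ is bounded and independent of the $S_j$, and otherwise arbitrary.

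**Proposition 3** *Let $A$ be non-negative, with non-zero, pairwise non-proportional columns and rank less than $J$. The map from the distribution of $\sigma$ to that of $Y$ is one to one if and only if $\alpha$ is irrational.*

*Proof.* The function $\Phi(u)=E\exp(-\sum_ju_j\sigma_j^\alpha)$ is entire, and
$$Ee^{i\theta'Y}=\Phi\big(|a_1'\theta|^\alpha,\dots,|a_J'\theta|^\alpha\big).$$
Let $\alpha$ be irrational. The numbers $r\alpha+l$, for integers $r,l\ge0$, are then distinct. So $F(\tau^\alpha,\tau)$ has a non-zero leading term for every analytic $F\not\equiv0$, and $\tau^\alpha$ is not algebroid. The induction in Proposition 1 applies to the difference of two functions $\Phi$, with $x^\alpha$ in place of $\gamma_j(x)$, $I=\mathbb R$ and $B=\mathbb R^L$. It shows that $\Phi$, and hence the law of $\sigma$, is determined.

Let $\alpha=p/q$ with positive integers $p,q$. The $J$ functions $(a_j'\theta)^{2p}$ are polynomials in fewer than $J$ linear forms, so they are algebraically dependent. Hence a non-zero real polynomial $Q$ vanishes at $(|a_j'\theta|^\alpha)_j$ for all $\theta$. In particular $Q(0)=0$.

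Let $\varphi\not\equiv0$ be smooth with compact support in $(0,1)^J$. The Laplace transform of $Q(\partial)\varphi$ is $Q$ times that of $\varphi$. For small $\epsilon>0$, the functions $1\pm\epsilon Q(\partial)\varphi$ are therefore two different probability densities on $(0,1)^J$. Used as densities of $(\sigma_j^\alpha)_j$, they give the same law of $Y$. $\square$

Thus the Gaussian version of this model is not identifiable, while the stable version is identifiable for almost every index.

## 6 Estimation

### 6.1 Consistency and Truncated Sizes

Let $\mathcal M(\delta,C)$ consist of the members of $\mathcal M$ that have a representation with $Ee^{\delta|N|}\le C$. Since Theorem 1 places no tail condition on the competing sizes, it yields a continuity statement. We write $\Rightarrow$ for convergence in distribution.

**Proposition 4** *Let $A$ and $X$ satisfy the assumptions of Theorem 1. If the distributions of $X^{(n)}$ belong to $\mathcal M(\delta,C)$ and $AX^{(n)}\Rightarrow AX$, then $X^{(n)}\Rightarrow X$.*

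*Proof.* It suffices to show that every subsequence has a further subsequence converging to $X$. Pass to one with $N^{(n)}\Rightarrow\tilde N$. By Fatou's lemma, $Ee^{\delta|\tilde N|}\le C$. The $X^{(n)}$ are tight, because $A$ is non-negative and has no zero column. If $\Pr(\tilde N_j>0)>0$, the inequality
$$\Pr(|X_j^{(n)}|>t)\ge\Pr(N_j^{(n)}>0)\,\Pr(|W_{j1}^{(n)}|>t)$$
shows that the laws $G_j^{(n)}$ are tight. We may then assume that they converge to some $\tilde G_j$. For the remaining $j$, choose $\tilde G_j$ arbitrarily.

Conditioning on the counts shows that $X^{(n)}\Rightarrow\tilde X$, where $\tilde X$ is built from $\tilde N$ and the $\tilde G_j$. If some $\tilde G_j$ has an atom at zero, discard the empty connections. This only lowers the counts, and leaves them independent of the remaining sizes. Thus the law of $\tilde X$ belongs to $\mathcal M$, and $A\tilde X\overset d=AX$. Theorem 1 gives $\tilde X\overset d=X$. $\square$

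Suppose the true law lies in $\mathcal M(\delta,C)$ and the observations $Y(1),Y(2),\dots$ are stationary and ergodic. Choose a member of $\mathcal M(\delta,C)$ whose link distribution minimizes, to within $1/T$, the Prokhorov distance to the empirical distribution of the first $T$ observations. By the ergodic theorem and Proposition 4, this estimator converges almost surely to the joint law of the flows.

Proposition 4 also addresses the fact that real connection sizes are bounded. Truncate each coordinate of the sizes at a level $b$, and consider all members of $\mathcal M(\delta,C)$ that have the resulting link distribution. Their largest Prokhorov distance from the law of $X$ tends to zero as $b\to\infty$.

### 6.2 Moments of the Counts

Let connections be one-way, with non-zero, pairwise non-proportional columns. We say that the sizes are of *Pareto type* with index $\alpha>0$ if, for small $x\ge0$,
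$$\gamma_j(x)=h_j(x)+x^\alpha\kappa_j(x),\qquad c_j:=\kappa_j(0)\ne0, \tag{9}$$
where $h_j$ and $\kappa_j$ are infinitely differentiable up to zero. Pareto and Zipf laws with non-integer tail index have this form, by the expansions of the incomplete gamma function and the polylogarithm. By (3), the tail constant of $G_j$ is $-c_j/\Gamma(1-\alpha)$.

For a multi-index $k$ put $\mu_k=E\prod_j\binom{N_j}{k_j}$. Every mixed moment of $N$ of order $m$ is a linear combination of the $\mu_k$ with $|k|\le m$. We recover $\mu_k$ from the term of the Laplace transform of $Y$ that corresponds to $|k|$ large connections.

**Lemma 3** *If none of $\alpha,2\alpha,\dots,m\alpha$ is an integer, then the functions $\prod_j(a_j'\theta)^{\alpha k_j}$, for $k\in\{0,\dots,m\}^J$, are linearly independent on $(0,\infty)^L$.*

*Proof.* We use induction on $J$, the case $J=0$ being trivial. Write a linear relation as
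$$\sum_{r=0}^m(a_1'\theta)^{r\alpha}F_r(\theta)=0,$$
where $F_r$ involves only the flows $2,\dots,J$ and is analytic on $\Omega_2$. The relation extends to $\Omega_1$ by analyticity. Substitute $\theta=\eta_1+\tau\xi$ with $\xi>0$ and small $\tau>0$.

If the $r$-th term is not identically zero, its leading exponent in $\tau$ lies in $r\alpha+\mathbb Z$. These sets are disjoint for different $r$, so every term vanishes. As at the end of the proof of Lemma 2, this gives $F_r\equiv0$. The induction hypothesis completes the proof. $\square$

**Theorem 3** *In the setting of this subsection, assume (9), and suppose that none of $\alpha,2\alpha,\dots,m\alpha$ is an integer. Let $N$ have any joint law with all moments finite, and let $Y(1),\dots,Y(T)$ be independent copies of $Y$. For every $k$ with $|k|=m$ and every $\epsilon>0$, there is an estimator $\hat\mu_k$, requiring knowledge only of $A$, $\alpha$ and the $c_j$, such that*
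$$\big(E(\hat\mu_k-\mu_k)^2\big)^{1/2}=O(T^{-1/2+\epsilon}).$$
*The implied constant depends on the network, the distribution, $k$ and $\epsilon$.*

*Proof.* Let $\phi(\theta)=Ee^{-\theta'Y}$ and fix an integer $n>m\alpha$. The function $P$ is infinitely differentiable on $[0,1]^J$, and its Taylor coefficients at $\mathbf 1$ are the binomial moments $\mu_\ell$. Insert (9) into (2) and expand to sufficiently high order. For fixed $\theta>0$, as $\tau\downarrow0$,
$$\phi(\tau\theta)=\sum_{\substack{r,l\ge0\\ r\alpha+l<n}}b_{rl}(\theta)\,\tau^{r\alpha+l}+O(\tau^n), \tag{10}$$
where $r$ counts the factors taken from the terms $x^\alpha\kappa_j(x)$. In particular,
$$b_{m0}(\theta)=\sum_{|\ell|=m}\mu_\ell\prod_j\big(c_j(a_j'\theta)^\alpha\big)^{\ell_j}.$$
By the assumption on $\alpha$, only the pair $(r,l)=(m,0)$ gives the exponent $m\alpha$.

We remove the other terms by Richardson extrapolation, as in the generalized jackknife [16, 10]. Choose a polynomial $\sum_iw_it^i$ that equals $1$ at $t=2^{-m\alpha}$, and equals $0$ at $t=2^{-\beta}$ for every other exponent $\beta<n$ in (10). Then
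$$\sum_iw_i\,\phi(2^{-i}\tau\theta)=b_{m0}(\theta)\,\tau^{m\alpha}+O(\tau^n).$$
By Lemma 3, there are finitely many points $\theta_s>0$ and weights $v_s$ such that, for all $\ell$ with $|\ell|=m$,
$$\sum_sv_s\prod_j\big(c_j(a_j'\theta_s)^\alpha\big)^{\ell_j}=\mathbf 1\{\ell=k\}.$$

Let $\hat\phi(\theta)=T^{-1}\sum_te^{-\theta'Y(t)}$, and define
$$\hat\mu_k=\tau^{-m\alpha}\sum_{s,i}v_sw_i\,\hat\phi(2^{-i}\tau\theta_s).$$
Its bias is $O(\tau^{n-m\alpha})$. Each $\hat\phi$ is an average of variables in $[0,1]$, so the standard deviation of $\hat\mu_k$ is $O(\tau^{-m\alpha}T^{-1/2})$. With $\tau=T^{-1/(2n)}$, both terms are $O(T^{-1/2+m\alpha/(2n)})$. It remains to choose $n$ large. $\square$

For irrational $\alpha$ the theorem covers moments of every order. The means of the counts require only $\alpha\notin\mathbb Z$, and their full covariance matrix only $2\alpha\notin\mathbb Z$. If the mean sizes are finite and known, the mean traffic matrix follows from $EX_j=EN_j\,EW_{j1}$.

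## 7 Discussion and Concluding Remarks

In the model studied here, independence is required between the sizes of individual connections, and not between flows. Dependence enters through the generating function of the counts, which is analytic. Each class contributes a singularity along its own routing directions, and the two effects can be separated. The model does not contain the Gaussian and latent variable models of [17], so those results are not superseded.

### 7.1 Counter-examples for the tail assumptions

Take one-way connections and a binary $A$ with distinct non-zero columns and rank less than $J$. Fix a non-zero $b\in\mathbb Z^J$ with $Ab=0$.

*Light tailed sizes.* Suppose the sizes are integers with exponential moments, and $N$ has an exponential moment and full support. Choose $x$ with $\Pr(X=x)>0$ and $x+b\ge0$, and move the mass at $x$ to $x+b$. The link distribution does not change. The new law has an exponential moment, so it belongs to $\mathcal M$ with all sizes equal to one. Hence no such $X$ is identifiable under $\mathcal M$.

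*Unrestricted counts.* With unit sizes and no tail restriction on $N$, the model (1) contains every law on $\mathbb Z_+^J$. The same construction then applies even when the true sizes are heavy tailed. So some restriction on the counts is necessary when the size laws are unknown.

*Rational exponents.* Let $\alpha>0$ be a non-integer rational. For small $\epsilon>0$, put $\Pr(W=k)=\epsilon\,|\binom\alpha k|$ for integers $k>\alpha+1$, and place the remaining mass at $1$. Then $\Pr(W>t)\sim ct^{-\alpha}$ for some $c>0$. The numbers $(-1)^k\binom\alpha k$ have constant sign for $k>\alpha$. So the generating function differs from $\pm\epsilon(1-z)^\alpha$ by a polynomial, and is algebraic. By part 2 of Theorem 2, identifiability fails even with bounded counts and known sizes. Thus none of the exponents excluded in Definition 2 can be admitted in Theorem 1.

### 7.2 Open problems

We have not bounded the constant in Theorem 3 in terms of the size of the network or the number of connections. It may be very large, and the theorem should not be read as a practical sample size guarantee. Determining this dependence, and obtaining rates when the size laws are unknown, are the main statistical questions left open.

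On the modeling side, it would be useful to allow connections that last for several measurement intervals, and sizes that respond to congestion. It also remains to describe what is identifiable when the size laws are unknown and (S) fails.
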